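# Exact extensions of convex penalties beyond a constraint set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The proximity operator of a convex function $f$ restricted to a closed convex set $C$ is seldom obtained by applying $\operatorname{prox}_f$ and then projecting onto $C$. However, the constrained problem does not involve the values of $f$ outside $C$. We ask whether these values can be replaced by finite ones so that the composition becomes exact, for all inputs and all step-sizes. When $C$ is a finite intersection of balls and half-spaces of a Hilbert space, we prove that this can be done for every convex $f$ which is Lipschitz-continuous on $C$. In $\mathbb R^N$ with $N\ge3$, no other convex body defined by finitely many real-analytic convex inequalities has this property. In the plane, a convex body has it if and only if it is a disk or has a corner.

## 1. INTRODUCTION

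Variational methods for image recovery often combine a smooth data term, a non-smooth penalty $f$ and a hard constraint. Let $\mathcal H$ be a real Hilbert space, and let $C\subset\mathcal H$ be the nonempty closed convex constraint set, with indicator function $\iota_C$ and projection $P_C$. Each forward-backward iteration calls for $\operatorname{prox}_{\iota_C+\gamma f}$, where $\gamma>0$ is the step-size and $\operatorname{prox}_\varphi x$ denotes the minimizer of $\varphi+\frac12\|\cdot-x\|^2$. The most favorable situation is that in which

$$\operatorname{prox}_{\iota_C+f}=P_C\circ\operatorname{prox}_f. \tag{1}$$

Identity (1) was established on the real line in [1]. Pustelnik, Chaux and Pesquet [2, 3] extended it to functions and sets which are separable in the same orthonormal basis. They also showed that it fails for a non-separable quadratic function on a square, which led them to insert a Douglas-Rachford loop in each iteration. Yu [4] studied such decompositions systematically and gave a sufficient condition, which here reads $\partial f(x)\subset\partial f(P_Cx)$ for every $x$. Further decomposable pairs were found in [5]. In [6], it was shown under the subdifferential sum rule that $\operatorname{prox}_{\iota_C+f}=P_C\circ(\mathrm{Id}+\partial f\circ P_C)^{-1}$, but the inner factor may be set-valued and need not be a proximity operator.

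In these works, $f$ is given on the whole space. Yet the left-hand side of (1) depends only on the values of $f$ on $C$. A failure of (1) may thus be due to values which play no role in the problem to be solved. This suggests the following question, which does not seem to have been considered.

**Problem 1.1** Let $f\colon C\to\mathbb R$ be convex and Lipschitz-continuous. Find a continuous convex function $\tilde f\colon\mathcal H\to\mathbb R$, equal to $f$ on $C$, such that

$$(\forall\gamma>0)\qquad\operatorname{prox}_{\iota_C+\gamma f}=P_C\circ\operatorname{prox}_{\gamma\tilde f}. \tag{2}$$

We call $\tilde f$ an *exact extension* of $f$. We say that $C$ has the *extension property* if every such $f$ has an exact extension.

Finiteness excludes the trivial choice $\tilde f=\iota_C+f$. It also makes $\operatorname{prox}_{\gamma\tilde f}$ surjective, so that no penalization of the constraint, however heavy, can make the projection in (2) inactive. When $C$ is a convex body of $\mathbb R^N$ (a compact convex set with nonempty interior), the Lipschitz assumption is necessary for $f$ to have any finite convex extension.

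The answer turns out to depend on the shape of the boundary of $C$ rather than on separability:

- Every nonempty finite intersection of closed balls and closed half-spaces of $\mathcal H$ has the extension property.
- For $N\ge3$, there is no other example among the convex bodies of $\mathbb R^N$ defined by finitely many real-analytic convex inequalities. Among those with a $C^1$ boundary, only balls have the property.
- A convex body of $\mathbb R^2$ has the property if and only if it is a disk or has a corner.

Section 2 reduces Problem 1.1 to the search for a bounded set of subgradients. Such sets are constructed in Section 3, and the converse results are proved in Section 4. Section 5 examines some constraints used in image restoration.

## 2. SOME PROPERTIES OF EXACT EXTENSIONS

Throughout, $N_C(p)$ is the normal cone to $C$ at $p$, $L$ is a Lipschitz constant of $f$, and $h=\iota_C+f$. Note that $\partial h(p)+N_C(p)=\partial h(p)$ for $p\in C$.

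The function $x\mapsto\inf_{y\in C}(f(y)+L\|x-y\|)$ is convex, $L$-Lipschitz and equal to $f$ on $C$. By taking its subgradients, we can fix vectors

$$(\forall p\in C)\qquad a(p)\in\partial h(p),\qquad\|a(p)\|\le L. \tag{3}$$

All our extensions will be obtained from the next result.

**Proposition 2.1** *Let $B\subset\mathcal H$ be a nonempty bounded set such that*

$$(\forall p\in C)(\forall n\in N_C(p))(\forall s\in B)(\exists s^+\in B\cap\partial h(p))\quad\langle s^+\mid n\rangle\ge\langle s\mid n\rangle. \tag{4}$$

*Then*

$$\tilde f\colon x\mapsto f(P_Cx)+\sup_{s\in B}\langle s\mid x-P_Cx\rangle \tag{5}$$

*is an exact extension of $f$, with Lipschitz constant at most $\sup_{s\in B}\|s\|$.*

*Proof.* Write $x=p+n$ with $p=P_Cx$, so that $n\in N_C(p)$. The Fenchel-Young inequality gives $\langle s\mid x\rangle-h^*(s)\le f(p)+\langle s\mid n\rangle$, with equality if $s\in\partial h(p)$. By (4), the supremum in (5) can be restricted to $B\cap\partial h(p)$. Hence

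$$\tilde f(x)=\sup_{s\in B}\big(\langle s\mid x\rangle-h^*(s)\big).$$

Thus $\tilde f$ is convex and has the stated Lipschitz constant. By (5), it equals $f$ on $C$.

Set $D(x)=\partial\tilde f(x)\cap\partial h(P_Cx)$, which is closed and convex. Take a maximizing sequence for (5) in $B\cap\partial h(p)$, and let $s$ be a weak cluster point. Then $s\in\partial h(p)$, and $f(p)+\langle s\mid\cdot-p\rangle$ is a minorant of $\tilde f$ which agrees with it at $x$. Hence $D(x)\neq\varnothing$ for every $x$.

Now let $s'\in\partial\tilde f(x)$ and $d\in\mathcal H$, and pick $s_k\in D(x+d/k)$. The sequence $(s_k)$ is bounded, and $\langle s_k-s'\mid d\rangle\ge0$ by monotonicity. Subdifferential graphs are sequentially closed for the strong-weak topology, so a weak cluster point $s$ satisfies $s\in D(x)$ and $\langle s\mid d\rangle\ge\langle s'\mid d\rangle$. As $d$ is arbitrary, the separation theorem yields $s'\in D(x)$. Therefore $\partial\tilde f(x)\subset\partial h(P_Cx)$.

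We conclude by the argument of [4, Theorem 1]. If $y=\operatorname{prox}_{\gamma\tilde f}x$ and $p=P_Cy$, then

$$x-p=(x-y)+(y-p)\in\gamma\partial h(p)+N_C(p)=\gamma\partial h(p),$$

which means that $p=\operatorname{prox}_{\gamma h}x$. ∎

**Example 2.2** Let $C\subset\mathbb R^N$ be a product of closed intervals and let $B=[-L,L]^N$. Condition (4) holds with $s_i^+=L\operatorname{sign}(n_i)$ if $n_i\ne0$, and $s_i^+=a_i(p)$ otherwise. Hence

$$\tilde f(x)=f(P_Cx)+L\|x-P_Cx\|_1$$

is an exact extension. In particular, the counterexample in [2, Example 2.3] disappears once the quadratic function is redefined outside the square.

For a general set, one may try to satisfy (4) by starting from one subgradient and repeatedly adding the vectors $s^+$ which are missing. The difficulty is to keep the resulting set bounded.

## 3. CONSTRUCTION OF EXACT EXTENSIONS

### 3.1 A boundedness lemma

Successive projections onto finitely many affine subspaces of a Euclidean space remain bounded [7], and this extends to polyhedra [8]. We need a result of this type for cones whose apexes move arbitrarily in a bounded set, and for a bilinear form which may be indefinite.

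Let $E$ be a finite-dimensional real vector space with a norm $|\cdot|$, the dual norm being denoted in the same way. Let $[\cdot,\cdot]$ be a symmetric bilinear form on $E$, and write $[q]=[q,q]$. Let $\mathcal K$ be a finite family of polyhedral convex cones of $E$, with union $X$.

A *chain* is a finite sequence $(K_k,q_k,\beta_k)_{k\ge0}$ with $K_k\in\mathcal K$, $q_k\in K_k$ and $\beta_k\in E^*$, such that the linear forms $\ell_k=\beta_k+[q_k,\cdot]$ satisfy, for $k\ge1$,

$$\ell_k-\ell_{k-1}\ge0\ \text{ on }K_k,\qquad(\ell_k-\ell_{k-1})(q_k)=0. \tag{6}$$

For a scalar product, (6) says that $\ell_k$ is the projection of $\ell_{k-1}$ onto $\beta_k+K_k$.

**Lemma 3.1** *Suppose that $[q-r]>0$ for all distinct $q,r\in X$. Then there is a constant $c$ such that every chain satisfies*

$$\max_k|q_k|\le c\,\big(|q_0|+\max_k|\beta_k|\big).$$

*Proof.* We use induction on $\dim E$, the case of dimension zero being trivial. The cone $X-X$ is a finite union of polyhedral cones, hence closed, and it contains $X$. By compactness, there is $\alpha>0$ such that $[d]\ge\alpha|d|^2$ on $X-X$. The equality in (6) gives

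$$[q_k]+[q_k-q_{k-1}]=[q_{k-1}]+2(\beta_{k-1}-\beta_k)(q_k). \tag{7}$$

Suppose that no constant $c$ exists. By rescaling, we obtain a sequence of chains with $\max_k[q_k]=2$ and $|q_0|+\max_k|\beta_k|\to0$. Below, $o(1)$ denotes a quantity tending to zero along this sequence, uniformly in the position within the chain. The last term in (7) is $o(1)$.

In each chain, keep a portion which ends at an index where $[q_k]=2$ and begins just after the last previous index where $[q_k]<1$. After reindexing, $[q_k]\ge1$ throughout, and (7) gives $[q_0]=1+o(1)$. Passing to a subsequence, we may assume that $q_0\to u\in X$, with $[u]=1$.

Since the cones are polyhedral and finite in number, there is $\delta>0$ such that, for every $K\in\mathcal K$,

$$q\in K\ \text{ and }\ |q-u|<\delta\quad\Longrightarrow\quad u\in K\ \text{ and }\ q-u/2\in K.$$

Far enough in the sequence, we can define $j$ as the largest index such that $|q_k-u|<\delta$ for all $k\le j$. For $1\le k\le j$, the form $\ell_k-\ell_{k-1}$ is nonnegative at $u$ and at $q_k-u/2$, and it vanishes at $q_k$. It therefore vanishes at $u$. Thus $\ell_j(u)=\ell_0(u)$, whence

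$$[q_j,u]=1+o(1). \tag{8}$$

Let $\pi q=q-[q,u]u$, and consider the cones $\pi K$, with $u\in K\in\mathcal K$, in the hyperplane $E'=\{q:[q,u]=0\}$. They satisfy the hypothesis of the lemma. Indeed, $\pi q-\pi r$ equals $(q+tu)-r$ or $q-(r+tu)$ for some $t\ge0$, so it belongs to $X-X$.

Since each $\ell_k-\ell_{k-1}$ vanishes at $u$, the sequence $(\pi K_k,\pi q_k,\beta_k|_{E'})_{k\le j}$ is a chain in $E'$. We have $\pi q_0\to0$, so the induction hypothesis gives $\pi q_j=o(1)$. Together with (8), this yields $q_j=u+o(1)$.

In particular, $j$ is eventually not the last index. Since $[q_{j+1}]\ge1$, (7) implies $[q_{j+1}-q_j]=o(1)$. Hence $q_{j+1}=u+o(1)$, which contradicts the maximality of $j$. ∎

### 3.2 Intersections of balls and half-spaces

**Theorem 3.2** *Let $C\neq\varnothing$ be a finite intersection of closed balls and closed half-spaces of $\mathcal H$. There is a constant $c_C$ such that every $L$-Lipschitz convex function on $C$ has a $c_CL$-Lipschitz exact extension.*

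*Proof.* If $C$ is a singleton, a constant extension works. We therefore assume that $C$ has two distinct points. Write $C=\{x:\chi_j(x)\le0,\ 1\le j\le m\}$, where each $\chi_j$ has the form

$$q(x)=\tfrac12\kappa(q)\|x\|^2+\langle b(q)\mid x\rangle+q(0)$$

with $\kappa(\chi_j)\ge0$. Let $E$ be the linear span of the functions $\chi_j$, and let $Q\subset E$ be the convex cone that they generate. Elements of $Q$ are convex and nonpositive on $C$.

We equip $E$ with any norm, and with the bilinear form of classical sphere geometry [9]:

$$[q,r]=\langle\nabla q(x)\mid\nabla r(x)\rangle-\kappa(q)r(x)-\kappa(r)q(x). \tag{9}$$

Expanding the right-hand side shows that it does not depend on $x$.

*Step 1: choice of the cones.* Let $X$ be the set of those $q\in Q$ which vanish at some point of $C$ and are maximal in $Q$ for the pointwise order on $\mathcal H$. It has the following three properties.

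(a) *For $p\in C$ and $n\in N_C(p)$, there is $r\in X$ with $r(p)=0$ and $\nabla r(p)=n$.*

The midpoint of two distinct points of $C$ is interior to all the balls. The Lagrange multiplier rule thus applies, and the closed set $\{r\in Q:r(p)=0,\ \nabla r(p)=n\}$ is nonempty. Its elements are determined by $\kappa(r)\ge0$, which is bounded because $r\le0$ at a point of $C$ other than $p$. Choose $r$ with the largest $\kappa(r)$. If $\hat r\in Q$ and $\hat r\ge r$, then $\hat r(p)=0$. So $\hat r-r$ is a nonnegative multiple of $\|\cdot-p\|^2$, and our choice forces $\hat r=r$.

(b) *If $r=\sum_{j\in I}\lambda_j\chi_j\in X$ with all $\lambda_j>0$, then the cone $K_I$ generated by $(\chi_j)_{j\in I}$ lies in $X$. Its elements vanish at every zero of $r$ in $C$.*

The second assertion holds because each $\chi_j$ is nonpositive on $C$. Let $q\in K_I$, and let $\hat q\in Q$ satisfy $\hat q\ge q$. For small $\varepsilon>0$, the function $(r-\varepsilon q)+\varepsilon\hat q$ belongs to $Q$ and majorizes $r$. Hence $\hat q=q$.

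(c) *If $q,r\in X$ are distinct, then $[q-r]>0$.*

The function $q-r$ is nonnegative at a zero of $q$ in $C$, and nonpositive at a zero of $r$ in $C$. It thus vanishes at some point $y$, and (9) gives $[q-r]=\|\nabla(q-r)(y)\|^2$. If this were zero, $q-r$ would be a multiple of $\|\cdot-y\|^2$. Then $q$ and $r$ would be comparable, contrary to their maximality.

By (b) and (c), Lemma 3.1 applies to the family $\mathcal K$ of all cones $K_I$ contained in $X$.

*Step 2: definition of $B$.* For $p\in C$, define $\beta^p\in E^*$ by

$$\beta^p(r)=\langle a(p)\mid\nabla r(p)\rangle-\kappa(r)f(p).$$

If only half-spaces occur, then $\kappa=0$ on $E$ and $\nabla r$ is constant. Otherwise $C$ is bounded, and subtracting a constant from $f$ ensures that $|f|\le L\operatorname{diam}C$. In both cases $|\beta^p|\le c_1L$, with $c_1$ independent of $p$ and $f$.

Consider all chains $(K_k,q_k,\beta^{p_k})_k$ such that $q_0=0$, $p_k\in C$ and $q_k(p_k)=0$. Call the final pair $(p_k,q_k)$ of such a chain *reachable*, and set

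$$B=\{a(p)+\nabla q(p):(p,q)\text{ is reachable}\}.$$

This set is nonempty. By Lemma 3.1, its elements have norm at most $c_CL$, with $c_C$ independent of $f$. For a reachable pair we have $\nabla q(p)\in N_C(p)$, and hence $a(p)+\nabla q(p)\in\partial h(p)$.

*Step 3: verification of (4).* Let $(p,q)$ be reachable, $s=a(p)+\nabla q(p)$ and $\ell=\beta^p+[q,\cdot]$. Let $r\in Q$ and $y\in C$. Evaluating (9) at $p$ and using $\nabla r(p)=\nabla r(y)+\kappa(r)(p-y)$, we get

$$\begin{aligned}\ell(r)&=\langle s\mid\nabla r(p)\rangle-\kappa(r)f(p)-\kappa(q)r(p)\\&=\langle s\mid\nabla r(y)\rangle-\kappa(r)f(y)+\kappa(r)\big(f(y)-f(p)-\langle s\mid y-p\rangle\big)-\kappa(q)r(p)\\&\ge\langle s\mid\nabla r(y)\rangle-\kappa(r)f(y).\end{aligned} \tag{10}$$

Equality holds if $y=p$ and $r(p)=0$.

Now let $p^+\in C$ and $n\in N_C(p^+)$. By (a) and (b), there is a cone $K\in\mathcal K$ whose elements vanish at $p^+$ and which contains some $r$ with $\nabla r(p^+)=n$. By (c), the function $\frac12[\cdot]+\beta^{p^+}-\ell$ is coercive on $K$. Let $q^+$ minimize it on $K$, and set $\ell^+=\beta^{p^+}+[q^+,\cdot]$.

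The optimality conditions say that $\ell^+-\ell$ is nonnegative on $K$ and vanishes at $q^+$. This is (6), so $(p^+,q^+)$ is reachable and $s^+=a(p^+)+\nabla q^+(p^+)$ belongs to $B\cap\partial h(p^+)$. Applying (10) to both pairs with $y=p^+$ gives

$$\langle s^+\mid n\rangle-\kappa(r)f(p^+)=\ell^+(r)\ge\ell(r)\ge\langle s\mid n\rangle-\kappa(r)f(p^+).$$

Thus (4) holds, and Proposition 2.1 completes the proof. ∎

### 3.3 Planar sets with a corner

A boundary point $p$ of a convex body is *regular* if $N_C(p)$ is a half-line. In the plane, the other boundary points are called *corners*. A single corner is sufficient, whatever the rest of the boundary may be.

**Proposition 3.3** *Every convex body of $\mathbb R^2$ with a corner has the extension property.*

*Proof.* Let $\nu_\theta=(\cos\theta,\sin\theta)$, $\tau_\theta=(-\sin\theta,\cos\theta)$ and $C_\theta=\{p\in C:\nu_\theta\in N_C(p)\}$. Take $\theta<\theta'<\theta+\pi$, $p\in C_\theta$ and $p'\in C_{\theta'}$. Then

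$$\langle p'-p\mid\nu_\theta\rangle\le0\le\langle p'-p\mid\nu_{\theta'}\rangle,$$

so $p'-p$ is a nonnegative multiple of $\tau_\omega$ for some $\omega\in[\theta,\theta']$. We have $\langle a(p')-a(p)\mid\tau_\omega\rangle\ge0$, by monotonicity if $p\neq p'$ and trivially otherwise. It follows from (3) that

$$\langle a(p')\mid\tau_{\theta'}\rangle-\langle a(p)\mid\tau_\theta\rangle\ge-L(\theta'-\theta). \tag{11}$$

Select $p_\theta\in C_\theta$ in a $2\pi$-periodic way, and set $w(\theta)=\langle a(p_\theta)\mid\tau_\theta\rangle$. By (11), $w(\theta)+L\theta$ is nondecreasing, and

$$(\forall p\in C_\theta)\qquad w(\theta-)\le\langle a(p)\mid\tau_\theta\rangle\le w(\theta+). \tag{12}$$

Let $\bar p$ be a corner. Choose a smooth $2\pi$-periodic function $\eta$ with support in $\{\theta:\nu_\theta\in\operatorname{int}N_C(\bar p)\}$, such that $\int_0^{2\pi}(w+\eta)=0$. The function

$$v(\theta)=\lambda+\int_0^\theta(w+\eta)$$

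is then periodic. For large $\lambda$, we have $v\ge L$, and $v''+v\ge-L+\eta'+v\ge0$ in the sense of distributions. By the classical description of planar support functions (see [10]), $v(\theta)=\max_{s\in B}\langle s\mid\nu_\theta\rangle$ for some compact convex set $B$. The maximizers are the points $v(\theta)\nu_\theta+t\tau_\theta$, where $t$ lies between the left and right derivatives of $v$ at $\theta$.

Since $v\ge L$, the set $B$ contains every $a(p)$, which gives (4) for $n=0$. Suppose that $n$ is a positive multiple of $\nu_\theta$ and that $p\in C_\theta$. By (12), the vector

$$s^+=a(p)+\big(v(\theta)-\langle a(p)\mid\nu_\theta\rangle\big)\nu_\theta+\eta(\theta)\tau_\theta$$

maximizes $\langle\cdot\mid n\rangle$ on $B$.

It remains to check that $s^+-a(p)\in N_C(p)$. This is clear if $\eta(\theta)=0$. Otherwise $p=\bar p$, and $\nu_\theta$ lies in a fixed compact subset of $\operatorname{int}N_C(\bar p)$. The inclusion then holds for all such $\theta$ once $\lambda$ is large enough. Proposition 2.1 applies. ∎

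## 4. CHARACTERIZATION OF THE CONSTRAINT SETS

### 4.1 An integrability condition

In this section, $C$ is a convex body of $\mathbb R^N$ and $d_C$ is the distance to $C$. The obstructions will follow from a requirement weaker than (2):

$$\operatorname{prox}_{\iota_C+f}=P_C\circ\operatorname{prox}_\varphi\quad\text{for some convex }\varphi\colon\mathbb R^N\to\mathbb R. \tag{13}$$

Only one step-size is involved here, and $\varphi$ is not assumed to agree with $f$ anywhere.

**Lemma 4.1** *Let $f\in C^1(\mathbb R^N)$ be convex on $C$ and satisfy (13). Let $z$ be a Lipschitz map from an open subset of $\mathbb R^d$ to $\{d_C=1\}$, and set $p=P_C\circ z$ and $\nu=z-p$. If all values of $p$ are regular points, then the locally Lipschitz function $v=\varphi\circ z-f\circ p$ satisfies*

$$\partial_kv=\langle\nabla f(p)\mid\partial_k\nu\rangle\quad\text{a.e.},\qquad1\le k\le d. \tag{14}$$

*Proof.* Fix a parameter at which $z$, $p$ and $\varphi\circ z$ are differentiable, and let $s\in\partial\varphi(z)$. The function $\varphi\circ z-\langle s\mid z\rangle$ is minimal at this parameter, so $\partial_k(\varphi\circ z)=\langle s\mid\partial_kz\rangle$. The same argument applied to $d_C$ gives $\langle\nu\mid\partial_kz\rangle=0$.

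Since $z=\operatorname{prox}_\varphi(z+s)$, (13) implies that $s+\nu\in\partial h(p)=\nabla f(p)+\mathbb R_+\nu$. Hence $\partial_k(\varphi\circ z)=\langle\nabla f(p)\mid\partial_kz\rangle$. Subtracting $\partial_k(f\circ p)$ gives (14). ∎

The right-hand side of (14) must therefore be a gradient. On a smooth hypersurface, this is the equation which governs Ribaucour transformations [11]. It is a local restriction when $N\ge3$, but only a periodicity condition when $N=2$.

### 4.2 Dimension three and higher

**Proposition 4.2** *Let $N\ge3$, and suppose that (13) holds for every convex quadratic form $f$. Then every nonempty, connected, relatively open subset $U$ of $\partial C$ made of regular points lies in a sphere or a hyperplane. In particular, if all boundary points are regular, then $C$ is a ball.*

*Proof.* The set $Z=\{z:d_C(z)=1,\ P_Cz\in U\}$ is relatively open in the boundary of the convex body $\{d_C\le1\}$. It is connected, because the unit normal is continuous on $U$. In suitable orthonormal coordinates, it is locally a Lipschitz graph $z(\xi)=(\xi,\zeta(\xi))$ over an open cube of $\mathbb R^{N-1}$.

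Apply Lemma 4.1 to $f(x)=\frac12\langle\Lambda x\mid x\rangle$, with $\Lambda$ symmetric positive semidefinite. In the sense of distributions,

$$0=\partial_l\langle\Lambda p\mid\partial_k\nu\rangle-\partial_k\langle\Lambda p\mid\partial_l\nu\rangle=\langle\Lambda\partial_lp\mid\partial_k\nu\rangle-\langle\Lambda\partial_kp\mid\partial_l\nu\rangle.$$

The second equality is obtained by mollifying $\nu$. Since $z=p+\nu$ and $\Lambda$ is symmetric,

$$\langle\Lambda\partial_lz\mid\partial_k\nu\rangle=\langle\Lambda\partial_kz\mid\partial_l\nu\rangle\quad\text{a.e.} \tag{15}$$

Finitely many positive semidefinite matrices span the symmetric matrices. Thus, outside a single null set, (15) holds for all symmetric $\Lambda$. Taking $\Lambda=ee^\top$ gives

$$(\forall e\in\mathbb R^N)\qquad\langle e\mid\partial_lz\rangle\langle e\mid\partial_k\nu\rangle=\langle e\mid\partial_kz\rangle\langle e\mid\partial_l\nu\rangle.$$

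For $k\ne l$, the vectors $\partial_kz$ and $\partial_lz$ are independent. Letting $e$ range over $(\partial_kz)^\perp$ shows that $\partial_k\nu$ is a multiple of $\partial_kz$. The same identity then shows that the factor does not depend on $k$. We thus have $\partial_k\nu=\mu\,\partial_kz$ a.e., for a scalar function $\mu$.

For $i\le N-1$, this reads $\partial_k\nu_i=\mu\delta_{ik}$. So $\nu_i$ depends only on $\xi_i$, and $\mu=\nu_1'(\xi_1)=\nu_2'(\xi_2)$ a.e. Hence $\mu$ is constant, and so is $b=\nu-\mu z$. These constants agree on overlapping charts. By connectedness,

$$(1-\mu)\nu=\mu p+b\quad\text{on }Z.$$

If $\mu=0$, the normal is constant and $U$ lies in a supporting hyperplane. Otherwise $\|p+b/\mu\|$ is constant on $U$. The last assertion follows by taking $U=\partial C$. ∎

Combining this with Theorem 3.2 yields the following classification.

**Theorem 4.3** *Let $N\ge3$, and let $C=\{x:\chi_j(x)\le0,\ 1\le j\le m\}$ be a convex body, where the functions $\chi_j\colon\mathbb R^N\to\mathbb R$ are convex and real-analytic. The following are equivalent:*

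*(i) $C$ has the extension property;*

*(ii) (13) holds for every convex quadratic form $f$;*

*(iii) $C$ is a finite intersection of closed balls and closed half-spaces.*

*Proof.* Theorem 3.2 gives (iii)⇒(i), and (i)⇒(ii) is clear.

Assume (ii), and discard redundant inequalities. Each remaining $\chi_j$ is negative on $\operatorname{int}C$: otherwise it would vanish on an open set by convexity, and hence everywhere. The boundary of $C_j=\{\chi_j\le0\}$ is therefore an analytic hypersurface.

Fix $j$, and join an interior point of $C$ to a point violating only the $j$-th inequality. This segment crosses $\partial C_j$ at a point where all the other inequalities are strict. Near that point, $\partial C$ and $\partial C_j$ coincide. By Proposition 4.2, an open piece of $\partial C_j$ lies in a sphere or hyperplane $S$.

By analyticity, the component of $\partial C_j$ containing this piece lies in $S$. Being open and closed in $S$, it equals $S$. If $S$ is a sphere, then $C_j$ contains the corresponding ball and lies in all its tangent half-spaces, so $C_j$ is that ball. If $S$ is a hyperplane, then $C_j$ is invariant under the translations parallel to $S$, so it is a half-space or a slab. This proves (iii). ∎

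### 4.3 Dimension two

In the plane, no regularity assumption is needed.

**Theorem 4.4** *A convex body of $\mathbb R^2$ has the extension property if and only if it is a disk or has a corner.*

*Proof.* Sufficiency follows from Theorem 3.2 and Proposition 3.3. Suppose that $C$ has the extension property and no corner. Then $\partial C$ is a $C^1$ curve.

Let $z$ be a $T$-periodic arc-length parametrization of $\{d_C=1\}$, with unit tangent $\tau$, and define $p$ and $\nu$ as in Lemma 4.1. The map $p$ is a homeomorphism from $\mathbb R/T\mathbb Z$ onto $\partial C$. Both $z'$ and $\nu'$ are orthogonal to $\nu$, so

$$p'=\rho\,\tau,\qquad\nu'=(1-\rho)\,\tau\qquad\text{a.e.}$$

Here $\rho\ge0$ by monotonicity of $P_C$, and $\rho\,dt$ is the arc-length element of $\partial C$.

If $f$ is a polynomial which is convex on $C$, integrating (14) gives

$$\int_0^T\langle\nabla f(p)\mid\nu'\rangle\,dt=0. \tag{16}$$

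Adding $\int_0^T(f\circ p)'\,dt=0$, we obtain $\int_0^T\langle\nabla f(p)\mid\tau\rangle\,dt=0$. Every polynomial is a difference of two polynomials which are convex on $C$. By density, the last identity thus holds for all $f\in C^1(\mathbb R^2)$.

Let $\psi$ be continuous and $T$-periodic, with $\int_0^T\psi\rho\,dt=0$. The function $p(t)\mapsto\int_0^t\psi\rho$ is well defined and of class $C^1$ on $\partial C$. It extends to some $f\in C^1(\mathbb R^2)$, which satisfies $\langle\nabla f(p)\mid\tau\rangle=\psi$. Therefore $\int_0^T\psi\,dt=0$.

The linear forms $\psi\mapsto\int\psi$ and $\psi\mapsto\int\psi\rho$ are thus proportional, so $\rho$ is a positive constant. It differs from $1$ because $\nu$ is not constant. Finally, $p-\rho\nu/(1-\rho)$ has zero derivative, so $\partial C$ is a circle. ∎

**Example 4.5** Let $f(x)=\frac12x^\top\Lambda x$ on $\mathbb R^2$, with $\Lambda$ symmetric positive semidefinite and $\Lambda_{1,2}\ne0$, as in [2, Example 2.3]. Let $C$ be bounded by an axis-parallel ellipse with semi-axes $r_1\neq r_2$. The radius of curvature at the point with normal $\nu_\theta$ is

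$$R(\theta)=r_1^2r_2^2\,(r_1^2\cos^2\theta+r_2^2\sin^2\theta)^{-3/2}.$$

After integration by parts, the integral in (16) equals $-\Lambda_{1,2}\int_0^{2\pi}R(\theta)\cos2\theta\,d\theta$. This is nonzero, since $R$ is a strictly monotone function of $\cos2\theta$.

Hence $f$ has no exact extension from $C$. By Proposition 3.3, it has one as soon as an arbitrarily small cap is cut off $C$ by a line.

## 5. APPLICATION TO IMAGE RESTORATION

In the experiment of [2], $f$ is a finite convex penalty on orthonormal wavelet coefficients, and the constraint requires all pixel values to lie in $[0,255]$. The penalty and the constraint are separable in different bases, so the separability criterion does not apply. Nevertheless, $C$ is a polytope, and Theorem 3.2 provides an exact extension $\tilde f$. This remains true if an energy bound or finitely many linear constraints are added, provided that the feasible set is nonempty.

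With the initialization of [2, Algorithm 4.1], the first inner iterate is the image of the forward step under $P_C\circ\operatorname{prox}_{\gamma f}$. Once $f$ is replaced by $\tilde f$, this first iterate is exact for every step-size, and the restoration problem is unchanged. This is a structural statement: we do not claim that $\operatorname{prox}_{\gamma\tilde f}$ is easy to compute.

Other usual constraints behave differently. For $N\ge2$, the preceding results give the following:

- The unit $\ell^r$ ball of $\mathbb R^N$, with $1\le r\le\infty$, has the extension property if and only if $r\in\{1,2,\infty\}$.
- A residual constraint $\{x:\|Ax-y\|\le\varepsilon\}$, with $A$ injective and with nonempty interior, has the property if and only if $A^*A$ is a multiple of the identity.
- A positive bound on the modulus of each pixel of a complex image with at least two pixels does not have the property. Indeed, the part of the boundary where only the first bound is active is regular and connected, and it lies in no sphere or hyperplane.

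The last example shows that the property is not preserved by Cartesian products.

## 6. CONCLUSION

We have examined whether the constrained proximity operator of a Lipschitz convex penalty can be factored into the proximity operator of a finite convex function followed by a projection. For finite intersections of balls and half-spaces it always can, so any failure of (1) is due only to the values of the penalty outside the constraint set. For smooth convex bodies other than balls, some penalties cannot be repaired in this way.

The classification is complete for planar convex bodies and, in higher finite dimensions, for bodies defined by finitely many real-analytic convex inequalities. For arbitrary convex bodies in dimension at least three, Proposition 4.2 gives a necessary condition, but we have not obtained a full characterization.

## REFERENCES

[1] P. L. Combettes and J.-C. Pesquet, "A Douglas-Rachford splitting approach to nonsmooth convex variational signal recovery," *IEEE J. Sel. Topics Signal Process.*, vol. 1, pp. 564–574, 2007.

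[2] N. Pustelnik, C. Chaux, and J.-C. Pesquet, "A constrained forward-backward algorithm for image recovery problems," in *Proc. EUSIPCO*, 2008.

[3] C. Chaux, J.-C. Pesquet, and N. Pustelnik, "Nested iterative algorithms for convex constrained image recovery problems," *SIAM J. Imaging Sci.*, vol. 2, pp. 730–762, 2009.

[4] Y. Yu, "On decomposing the proximal map," in *Advances in Neural Information Processing Systems*, pp. 91–99, 2013.

[5] N. Pustelnik and L. Condat, "Proximity operator of a sum of functions; application to depth map estimation," *IEEE Signal Process. Lett.*, vol. 24, 2017.

[6] S. Adly, L. Bourdin, and F. Caubet, "On a decomposition formula for the proximal operator of the sum of two convex functions," *J. Convex Anal.*, vol. 26, 2019.

[7] R. Meshulam, "On products of contractions," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

[8] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," preprint, 2025.

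[9] T. E. Cecil, *Lie Sphere Geometry*, 2nd ed., Springer, 2008.

[10] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[11] M. Dajczer and R. Tojeiro, "Commuting Codazzi tensors and the Ribaucour transformation for submanifolds," *Results Math.*, vol. 44, pp. 258–278, 2003.
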